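\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\MSA}{\operatorname{MSA}}
\newcommand{\Av}{\operatorname{Av}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\tail}[1]{\langle\!\langle #1\rangle\!\rangle}

\begin{document}

\title{Relaxed Method of Successive Approximations for Contracting Stochastic Systems: Horizon-Free Convergence on the Line and an Exponential Worst Case in the Plane}
\author{Claude}
\date{Autonomous unpublished manuscript}
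\maketitle

\begin{abstract}
The Method of Successive Approximations (MSA) is known to converge uniformly in the time horizon $T$ when the controlled system contracts at a large enough rate $\mu$. We study arbitrary rates $\mu>0$, for MSA on open-loop controls with a small relaxation step. We assume additive nondegenerate noise, a drift affine in the control, a cost strongly convex in the control, a compact convex action space, and smooth data with bounded derivatives. No convexity in the state is assumed. The optimal control is then the only fixed point of MSA, and we prove two opposite results on the time needed to reach it. For scalar problems, and for submodular problems in any dimension, the averaged iterates converge from every initial guess at a polynomial rate that does not depend on $T$; a polynomial rate is the best possible in this class. For an explicit time-periodic problem in the plane, with linear dynamics, there are initial guesses from which the excess cost stays above $cT$ for $e^{cT}$ iterations. This matches a general upper bound up to the constant in the exponent.
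\end{abstract}

\section{Introduction}
\IEEEPARstart{T}{he} Method of Successive Approximations (MSA) computes optimal controls from the maximum principle. It solves the state equation, solves the adjoint equation, minimizes the Hamiltonian, and starts again \cite{CL}. Many of its uses involve a long horizon $T$. In the training of neural networks, for instance, $T$ is the depth \cite{LCTE}. It therefore matters how the number of iterations depends on $T$.

Smith and Bullo \cite{SB} brought contraction theory to this question in the deterministic case. Taoufik and Missaoui \cite{TM} treated stochastic systems and proved that MSA is a contraction for all horizons at once, provided that the contraction rate $\mu$ of the system is large compared with the other constants. Without such a condition the update has to be damped, by a penalty \cite{KSS,SS}, by a restriction to short time intervals \cite{JX}, or by a convex combination \cite{CL,JL}. These stochastic results are for a fixed $T$. They give descent of the cost and decay of a residual of the maximum principle, and they give rates towards the optimal cost under convexity or special structure.

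Two causes of slow convergence are familiar. One is an unstable system, whose gradients grow exponentially with $T$ \cite{PSWMT}. The other is the presence of non-optimal critical points \cite{Du}. Any rate $\mu>0$ removes the first. Nondegenerate noise removes the second, because the forward-backward system of the maximum principle then has only one solution \cite{MPY,Delarue}. This leads to the question studied here: \emph{for a contracting system with nondegenerate noise, does damped MSA converge uniformly in the horizon for every $\mu>0$?}

The answer is yes on the line and no in the plane. We work under Assumption \ref{as:main}: additive nondegenerate noise, a control-affine drift, a cost strongly convex in the control, a compact convex action space, and bounded derivatives. We damp by a convex combination with a small step $\eta$ that does not depend on $T$. The results are the following.
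\begin{enumerate}
\item For scalar problems, and for scalar subsystems coupled by a submodular cost, the average of the first $N$ iterates is within $C(\eta N)^{-p}$ of the optimal control, in the norm used in \cite{TM}. The constants $C,p>0$ do not depend on $T$ or on the initial guess (Theorem \ref{th:free}). No bound that decays faster than all powers holds in this class (Theorem \ref{th:poly}).
\item There is a smooth time-periodic problem in the plane, with linear dynamics, $\mu=1$ and unit noise, for which the excess cost stays above $cT$ during $e^{cT}/\eta$ iterations, for arbitrarily large $T$ (Theorem \ref{th:slow}). The initial guess is generated by the optimal feedback plus a small offset on the first third of the horizon.
\item In every dimension, $e^{CT}/\eta$ iterations halve the excess cost (Theorem \ref{th:upper}). So the worst case is exactly of exponential order in $T$.
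\end{enumerate}
The first two items are the contribution of this paper. The third is a quantitative form of the uniqueness argument of \cite{MPY,Delarue}, included to show that the second is sharp. The lower bound concerns this algorithm and a worst-case initial guess; we do not prove it for a deterministic initial guess. Note also that \cite{TM} allows degenerate and affine noise, which we do not.

Several ingredients come from elsewhere. The uniform estimates on value functions use coupling by reflection \cite{LR,Eberle} and are a time-dependent version of estimates of Conforti \cite{Conforti}. The lattice argument is standard in submodular control, see \cite{DFFN}. Localizing the cost in time follows the energy method for extended gradient systems \cite{GS}. The planar example is modelled on the alternating sine flow \cite{Pierrehumbert}, and the pinning that we exploit is akin to that of the anti-integrable limit \cite{AA}.

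\section{Preliminaries}

\subsection{Notations}
We write $|\cdot|$ for Euclidean and operator norms. The symbols $x\le x'$, $x\vee x'$, $x\wedge x'$ and $x^+$ are understood componentwise. The process $W$ is an $n$-dimensional Brownian motion, $(\mathcal F_t)$ is its augmented filtration, and $\E_t:=\E[\,\cdot\,|\mathcal F_t]$. Adapted processes are taken progressively measurable.

\subsection{Some tools}
Let $\sigma$ be a constant invertible $n\times n$ matrix. We use two classical results.

\begin{theorem}[Classical solutions, {\cite[Thm.~VI.6.2]{FR}}]\label{th:FR}
Let $A$ be compact and $b=b_0(t,x)+b_1(t,x,a)$. Suppose that $b_0,b_1,\varphi,\phi$ are $C^2$, and that $D_xb_0$, $b_1$, $D_xb_1$, $D_x\varphi$, $D_x\phi$ are bounded. Then on any bounded time interval ending at $T'$, the equation
\begin{equation}\label{eq:HJB}
\partial_tV+\tfrac12\Tr(\sigma\sigma^TD_x^2V)+\min_{a\in A}\{\langle D_xV,b(t,x,a)\rangle+\varphi(t,x,a)\}=0,\qquad V(T',\cdot)=\phi,
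\end{equation}
has a solution of polynomial growth that is $C^{1,2}$ in the interior and continuous up to $T'$.
\end{theorem}

\begin{theorem}[Interior regularity and It\^o--Krylov formula, {\cite[Ch.~IV]{LSU}, \cite[Sec.~2.10]{Krylov}}]\label{th:IK}
Let $v$ be continuous, and suppose that the distribution $\partial_tv+\frac12\Tr(\sigma\sigma^TD_x^2v)$ is a locally bounded function. Then $v\in W^{1,2}_{p,\mathrm{loc}}$ for all finite $p$. Moreover It\^o's formula holds for $v(t,X_t)$ whenever $X$ is an It\^o process with locally bounded drift and diffusion matrix $\sigma$.
\end{theorem}

\subsection{Stochastic optimal control problem}
The set $\cA$ of admissible controls consists of the adapted processes on $[0,T]$ with values in $A\subset\R^d$. As in \cite{TM}, we put $\|\alpha\|_{\cA}:=\sup_{t\le T}(\E|\alpha_t|^2)^{1/2}$. The state and the cost are
\begin{equation}\label{eq:problem}
dX_t=b(t,X_t,\alpha_t)\,dt+\sigma\,dW_t,\quad X_0=x_0,\qquad
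J(\alpha)=\E\Big[\int_0^T\varphi(t,X_t,\alpha_t)\,dt+\psi(X_T)\Big].
\end{equation}
The data are defined for all $t\in\R$, so that $T$ can vary. The next assumption holds throughout.

\begin{assumption}\label{as:main}
There are $L,\mu,\lambda>0$ such that:
\begin{enumerate}
\item $A$ is compact and convex. The functions $b,\varphi,\psi$ are $C^2$, and for $a\in A$ their first and second derivatives in $(x,a)$ are bounded by $L$.
\item $\langle x-x',b(t,x,a)-b(t,x',a)\rangle\le-\mu|x-x'|^2$ for all $t,x,x'$ and $a\in A$.
\item $b$ is affine in $a$, and $\varphi$ is $\lambda$-strongly convex in $a$.
\item $\sigma\sigma^T\ge\lambda I_n$.
\end{enumerate}
\end{assumption}

No relation between $\mu$ and the other constants is required. The letters $C,\gamma,p,\eta_0$ denote positive constants that depend only on $n,d,L,\mu,\lambda$ and $\operatorname{diam}A$. \emph{They never depend on $T$, on $x_0$ or on a control.} The value of $C$ may change from line to line.

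Let $H(t,x,y,a):=\langle y,b(t,x,a)\rangle+\varphi(t,x,a)$. Denote by $h(t,x,y)$ its unique minimizer in $a\in A$, and by $\cH(t,x,y)$ its minimum. Strong convexity gives
\begin{equation}\label{eq:growth}
H(t,x,y,a)-\cH(t,x,y)\ge\tfrac\lambda2|a-h(t,x,y)|^2 .
\end{equation}
Let $h,h'$ be the minimizers at $(t,x,y)$ and $(t,x',y')$, with $y,y'$ in a bounded set. Adding \eqref{eq:growth} at these two points gives $\lambda|h-h'|^2\le C(|x-x'|+|y-y'|)|h-h'|$. So $h$ is Lipschitz in $(x,y)$ for bounded $y$. By the envelope theorem, $D_y\cH=b(t,x,h)$ and $D_x\cH=D_xH(t,x,y,h)$, and these functions are Lipschitz in the same sense.

The adjoint process of $\alpha$ solves
\[
dY_t=-D_xH(t,X_t,Y_t,\alpha_t)\,dt+Z_t\,dW_t,\qquad Y_T=D_x\psi(X_T).
\]
If $\partial_s\Phi_{t,s}=D_xb(s,X_s,\alpha_s)\Phi_{t,s}$ and $\Phi_{t,t}=I_n$, then
\begin{equation}\label{eq:Yrep}
Y_t=\E_t\Big[\Phi_{t,T}^TD_x\psi(X_T)+\int_t^T\Phi_{t,s}^TD_x\varphi(s,X_s,\alpha_s)\,ds\Big].
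\end{equation}
Since $|\Phi_{t,s}|\le e^{-\mu(s-t)}$, we have $|Y_t|\le M_Y:=L+L/\mu$; compare \cite[Thm.~IV.3]{TM}.

\subsection{The relaxed method of successive approximations}
Put $\MSA(\alpha)_t:=h(t,X_t,Y_t)$, where $X$ and $Y$ are the state and adjoint processes of $\alpha$.

\medskip
\noindent\fbox{\begin{minipage}{0.97\linewidth}
\textbf{Relaxed MSA.} Choose $\alpha^0\in\cA$ and a step $\eta\in(0,1]$. For $k=0,1,2,\dots$
\begin{enumerate}
\item compute the state process $X^k$ and the adjoint process $Y^k$ of $\alpha^k$;
\item set $\alpha^{k+1}:=(1-\eta)\alpha^k+\eta\MSA(\alpha^k)$.
\end{enumerate}
\end{minipage}}
\medskip

The choice $\eta=1$ is the algorithm of \cite{TM}. To each control we associate its residual and its Hamiltonian gap,
\begin{equation}\label{eq:gap}
r_t:=\alpha_t-\MSA(\alpha)_t,\qquad G_t:=H(t,X_t,Y_t,\alpha_t)-\cH(t,X_t,Y_t)\ge\tfrac\lambda2|r_t|^2 .
\end{equation}

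\section{Stability of the state process and descent of the cost}
Let $\alpha,\beta\in\cA$, let $u=\beta-\alpha$, and let $\xi=X^\beta-X^\alpha$ be the difference of their states. It is absolutely continuous, and
\begin{equation}\label{eq:xi}
\tfrac{d}{dt}|\xi_t|^2\le-2\mu|\xi_t|^2+2L|\xi_t||u_t| .
\end{equation}
Hence $|\xi_t|\le L\int_0^te^{-\mu(t-s)}|u_s|\,ds$, and in particular
\begin{equation}\label{eq:JLip}
|\xi_t|\le C,\qquad |J(\beta)-J(\alpha)|\le C\,\E\int_0^T|u_t|\,dt .
\end{equation}
We need a descent inequality that can be localized in time. For a weight $\omega>0$, put
\[
J_\omega(\alpha):=\E\Big[\int_0^T\omega(t)\varphi(t,X_t,\alpha_t)\,dt+\omega(T)\psi(X_T)\Big],\qquad
\cD_\omega(\alpha):=\E\int_0^T\omega(t)G_t\,dt .
\]

\begin{lemma}\label{le:descent}
There is $\eta_0\in(0,1]$ with the following property. Let $\omega>0$ be Lipschitz with $|\omega'|\le\kappa\omega$, where $0\le\kappa\le\mu$. If $\eta\le\eta_0$, then
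\[
J_\omega(\alpha^{k+1})\le J_\omega(\alpha^k)-\frac\eta2\,\cD_\omega(\alpha^k)+C\eta\kappa^2\int_0^T\omega\,dt .
\]
In particular $J(\alpha^{k+1})\le J(\alpha^k)-\frac\eta2\cD_1(\alpha^k)$.
\end{lemma}

\begin{proof}
Take $\alpha=\alpha^k$ and $\beta=\alpha^{k+1}$, so that $u=-\eta r$. Write $\cD=\cD_\omega(\alpha)$. By \eqref{eq:xi}, $\frac d{dt}(\omega|\xi|^2)\le\omega(-\frac\mu2|\xi|^2+C|u|^2)$. With \eqref{eq:gap}, this gives
\begin{equation}\label{eq:wxi}
\omega(T)\E|\xi_T|^2+\E\int_0^T\omega(|\xi|^2+|u|^2)\,dt\le C\eta^2\cD .
\end{equation}
Expand $\psi$ to second order and apply the product rule to $\omega\langle Y,\xi\rangle$. Omitting $t$, we get
\begin{align*}
J_\omega(\beta)-J_\omega(\alpha)\le{}&\E\int_0^T\omega\big[H(X+\xi,Y,\beta)-H(X,Y,\alpha)-\langle D_xH(X,Y,\alpha),\xi\rangle\big]dt\\
&+\E\int_0^T\omega'\langle Y,\xi\rangle\,dt+C\omega(T)\E|\xi_T|^2 .
\end{align*}
Since $Y$ is bounded, the bracket is at most $H(X,Y,\beta)-H(X,Y,\alpha)+C(|\xi|^2+|u|^2)$. By convexity in $a$, $H(X,Y,\beta)-H(X,Y,\alpha)\le-\eta G$. So \eqref{eq:wxi} and the Cauchy--Schwarz inequality give
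\[
J_\omega(\beta)-J_\omega(\alpha)\le-\eta\cD+C\eta^2\cD+C\kappa\eta\Big(\cD\int_0^T\omega\,dt\Big)^{1/2}.
\]
Choose $\eta_0$ with $C\eta_0\le\frac14$ and apply Young's inequality to the last term.
\end{proof}

A feedback can destroy the contraction of trajectories. The noise preserves the contraction of their laws.

\begin{lemma}\label{le:coupling}
Let $a:[t,T')\times\R^n\to A$ be continuous and locally Lipschitz in $x$. The solutions of $dX_s=b(s,X_s,a(s,X_s))ds+\sigma dW_s$ that start from $x$ and $x'$ at time $t$ have a coupling $(X,X')$ such that, for $t\le s\le T'$,
\[
\E|X_s-X'_s|\le Ce^{-\gamma(s-t)}|x-x'|,\qquad \E\int_t^{T'}\mathbf 1_{\{X_s\ne X'_s\}}\,ds\le C|x-x'| .
\]
\end{lemma}

\begin{proof}
In law, $\sigma W=\sqrt\lambda\,W^1+(\sigma\sigma^T-\lambda I_n)^{1/2}W^2$ for independent Brownian motions $W^1,W^2$. Couple $W^1$ by reflection \cite{LR} and $W^2$ synchronously until the solutions meet, and keep the solutions equal afterwards. Before they meet, their distance $\rho$ satisfies $d\rho\le(c_0-\mu\rho)ds+2\sqrt\lambda\,dB$, where $c_0=L\operatorname{diam}A$ and $B$ is a real Brownian motion.

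Let $\theta=(c_0+1)/(2\lambda)$ and $f(\rho)=\rho+c_1(1-e^{-\theta\rho})$. Then $\rho\le f(\rho)\le(1+c_1\theta)\rho$. For $c_1$ large and then $\gamma$ small,
\[
2\lambda f''+(c_0-\mu\rho)f'\le c_0-\mu\rho-c_1\theta e^{-\theta\rho}\le-1-\tfrac\mu2\rho\le-1-\gamma f .
\]
It\^o's formula for $e^{\gamma s}f(\rho_s)$ gives the first bound. It\^o's formula for $f(\rho_s)$ gives the second.
\end{proof}

\section{Boundedness of the derivatives of the value function}

\begin{theorem}\label{th:value}
Let $\phi$ be $C^2$, with first and second derivatives bounded by a constant $C$. The solution $V$ of \eqref{eq:HJB} is the value function for the horizon $T'$ and the terminal cost $\phi$. It satisfies $|D_xV|+|D_x^2V|\le C$. If $\overline V$ corresponds to another such terminal cost, then
\begin{equation}\label{eq:forget}
|D_xV(t,x)-D_x\overline V(t,x)|\le Ce^{-\gamma(T'-t)} .
\end{equation}
The constants do not depend on $T'$.
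\end{theorem}

\begin{proof}
Apply Theorem \ref{th:FR} on $[-1,T']$, with $b_0=b(\cdot,\cdot,a_0)$ for some $a_0\in A$. Put $v=D_xV$. The feedback $h(t,x,v(t,x))$ is locally Lipschitz in $x$, so the verification theorem \cite[Thm.~VI.4.1]{FR} shows that $V$ is the value function.

For a fixed control, the gradient of the cost in the initial point $x$ at time $t$ is the expectation of \eqref{eq:Yrep}, with $T',\phi$ in place of $T,\psi$. It is bounded by $C$. As $t\to T'$, it tends to $D_x\phi(x)$, uniformly in the control and locally uniformly in $x$. An infimum does not increase Lipschitz constants. Hence $|v|\le C$, and $v$ is continuous up to $T'$.

Differentiating \eqref{eq:HJB} in the sense of distributions gives
\begin{equation}\label{eq:v}
\partial_tv_i+\tfrac12\Tr(\sigma\sigma^TD_x^2v_i)+\langle D_y\cH(t,x,v),D_xv_i\rangle+\partial_{x_i}\cH(t,x,v)=0 .
\end{equation}
The last two terms are continuous for $t<T'$, so Theorem \ref{th:IK} applies. Along the optimal trajectory from $(t,x)$ we obtain
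\[
v(t,x)=\E\Big[D_x\phi(X_{T'})+\int_t^{T'}D_x\cH(s,X_s,v(s,X_s))\,ds\Big].
\]
Here $D_x\phi$ is Lipschitz and the integrand is bounded. The two bounds of Lemma \ref{le:coupling} therefore give $|v(t,x)-v(t,x')|\le C|x-x'|$.

Finally, $U=V-\overline V$ solves $\partial_tU+\frac12\Tr(\sigma\sigma^TD_x^2U)+\langle b(t,x,a(t,x)),D_xU\rangle=0$, with the $A$-valued feedback
\[
a(t,x)=\int_0^1h\big(t,x,\theta D_xV+(1-\theta)D_x\overline V\big)\,d\theta .
\]
So $U(t,x)=\E\,U(T',X_{T'})$ for the diffusion with this feedback. The first bound of Lemma \ref{le:coupling} gives \eqref{eq:forget}.
\end{proof}

From now on, $V$ is the value function of \eqref{eq:problem}, $v=D_xV$ and $J^*=V(0,x_0)$. By It\^o's formula,
\begin{equation}\label{eq:verif}
J(\alpha)-J^*=\E\int_0^T\big[H(t,X_t,v(t,X_t),\alpha_t)-\cH(t,X_t,v(t,X_t))\big]dt .
\end{equation}
Thus the optimal control is unique, and it is given by $\alpha^*_t=h(t,X_t^*,v(t,X^*_t))$.

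\section{Stability of the adjoint process}
For $\alpha\in\cA$, put $\Delta_t:=Y_t-v(t,X_t)$. In this section we bound $\Delta$ by the residual $r$.

\begin{theorem}\label{th:adj}
For all $\alpha\in\cA$ and $t\le T$, we have $\E|\Delta_t|^2\le Ce^{C(T-t)}\int_t^T\E|r_s|^2ds$.
\end{theorem}

\begin{proof}
By \eqref{eq:v} and Theorem \ref{th:IK}, $d\Delta_t=-F_t\,dt+dM_t$, where $M$ is a martingale and
\[
F=D_xH(X,Y,\alpha)-D_x\cH(X,v)+D_x^2V\,\big(b(X,\alpha)-D_y\cH(X,v)\big).
\]
Replacing $\alpha$ by $h(X,Y)$ changes $F$ by at most $C|r|$. Therefore
\begin{equation}\label{eq:F}
F=D_x\cH(X,Y)-D_x\cH(X,v)+D^2_xV\,\big(D_y\cH(X,Y)-D_y\cH(X,v)\big)+O(|r|).
\end{equation}
So $|F|\le C(|\Delta|+|r|)$. As $\Delta_T=0$, It\^o's formula gives $\E|\Delta_t|^2\le C\int_t^T\E(|\Delta_s|^2+|r_s|^2)ds$. Gronwall's lemma concludes.
\end{proof}

The next assumption allows us to remove the dependence on $T$. \emph{It always holds when $n=1$.}

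\begin{assumption}[Submodular problem]\label{as:sub}
We have $A=A_1\times\dots\times A_n$, $b_i=b_i(t,x_i,a_i)$, and $\varphi=\varphi_0(t,x)+\sum_{i=1}^n\varphi_i(t,x_i,a_i)$. Moreover $\partial_{x_i}\partial_{x_j}\varphi_0\le0$ and $\partial_{x_i}\partial_{x_j}\psi\le0$ for $i\ne j$.
\end{assumption}

\begin{lemma}\label{le:sub}
Under Assumption \ref{as:sub}, $\partial_{x_i}\partial_{x_j}V\le0$ for $i\ne j$. The same holds for the value function with any horizon and a linear terminal cost.
\end{lemma}

\begin{proof}
Let $X,X'$ start from $x,x'$ at time $t$, with controls $\alpha,\alpha'$. The difference $X_i-X_i'$ is absolutely continuous. Hence $X\vee X'$ is the state started from $x\vee x'$ under the control whose $i$th component is $\alpha_i$ when $X_i>X'_i$, and $\alpha'_i$ otherwise. The opposite choice produces $X\wedge X'$.

This exchange preserves the sum of the costs $\varphi_i$, $i\geq1$, over the two trajectories. It does not increase the sum of the costs $\varphi_0$, nor that of the terminal costs. Taking infima, we get $V(t,x\vee x')+V(t,x\wedge x')\le V(t,x)+V(t,x')$, which is the claim.
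\end{proof}

\begin{theorem}\label{th:adjloc}
Under Assumption \ref{as:sub}, for all $\alpha\in\cA$, $t\le T$ and $\theta\ge0$,
\[
\E|\Delta_t|^2\le Ce^{-2\gamma\theta}+Ce^{C\theta}\int_t^{(t+\theta)\wedge T}\E|r_s|^2ds .
\]
\end{theorem}

\begin{proof}
If $t+\theta\ge T$, this follows from Theorem \ref{th:adj}. Otherwise let $T'=t+\theta$. Let $\overline V$ and $\underline V$ be the value functions for the horizon $T'$ and the terminal costs $M_Y\sum_ix_i$ and $-M_Y\sum_ix_i$.

Put $\overline\Delta_s=Y_s-D_x\overline V(s,X_s)$, so that $\overline\Delta_{T'}\le0$. The drift $-\overline F$ of this process is given by \eqref{eq:F}, with $\overline V$ in place of $V$. By Assumption \ref{as:sub}, $\partial_{x_i}\cH$ depends on $y$ only through $y_i$, and $\partial_{y_j}\cH$ depends only on $(t,x_j,y_j)$. The latter is Lipschitz and, as $\cH$ is concave in $y$, nonincreasing in $y_j$. So there are processes $c_j\in[0,C]$ such that
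\[
\overline F_i\le C|\overline\Delta_i|-\sum_jc_j\,(\partial_{x_i}\partial_{x_j}\overline V)\,\overline\Delta_j+C|r|
\le C\Big(|\overline\Delta_i|+\sum_{j\ne i}\overline\Delta_j^{\,+}+|r|\Big).
\]
The second inequality uses Lemma \ref{le:sub} and Theorem \ref{th:value}. It follows that $\langle\overline\Delta^{\,+},\overline F\rangle\le C(|\overline\Delta^{\,+}|^2+|r|^2)$. Apply It\^o's formula to the convex $C^{1,1}$ function $z\mapsto|z^+|^2$, and then Gronwall's lemma:
\[
\E\big|(Y_t-D_x\overline V(t,X_t))^+\big|^2\le Ce^{C\theta}\int_t^{T'}\E|r_s|^2ds .
\]
The same argument gives this bound for $(D_x\underline V(t,X_t)-Y_t)^+$. By \eqref{eq:forget}, applied with the terminal cost $V(T',\cdot)$, both $D_x\overline V(t,\cdot)$ and $D_x\underline V(t,\cdot)$ are within $Ce^{-\gamma\theta}$ of $v(t,\cdot)$. The result follows.
\end{proof}

\section{Convergence of relaxed MSA}

\subsection{The general upper bound}

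\begin{theorem}\label{th:upper}
Under Assumption \ref{as:main}, $\alpha^*$ is the only fixed point of $\MSA$. If $T\ge1$ and $\eta\le\eta_0$, then for every initial guess
\[
J(\alpha^N)-J^*\le\exp(-\eta Ne^{-CT})\,(J(\alpha^0)-J^*)\le CT\exp(-\eta Ne^{-CT}).
\]
\end{theorem}

\begin{proof}
By \eqref{eq:v}, $v(t,X_t^*)$ solves the adjoint equation of $\alpha^*$, so $\alpha^*$ is a fixed point. Now let $\alpha\in\cA$ and $\hat a=h(X,v)$. Then $|\alpha-\hat a|\le|r|+C|\Delta|$. The integrand of \eqref{eq:verif} equals
\[
H(X,Y,\alpha)-H(X,Y,\hat a)-\langle\Delta,b(X,\alpha)-b(X,\hat a)\rangle\le G+C(|\Delta|^2+|r|^2).
\]
Theorem \ref{th:adj} and \eqref{eq:gap} give $J(\alpha)-J^*\le Ce^{CT}\cD_1(\alpha)$. So every fixed point is optimal. Lemma \ref{le:descent} gives the first inequality, and \eqref{eq:JLip} gives the second.
\end{proof}

\subsection{Convergence uniformly in the horizon}

\begin{theorem}\label{th:free}
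Let Assumption \ref{as:main} hold, and suppose that $n=1$ or, more generally, that Assumption \ref{as:sub} holds. There are $C,p>0$ such that, for every $T>0$, every initial guess, every $\eta\le\eta_0$ and every $N\ge1$,
\[
\Big\|\frac1N\sum_{k=0}^{N-1}\alpha^k-\alpha^*\Big\|_{\cA}\le\frac{C}{(\eta N)^{p}},\qquad
\frac{J(\alpha^N)-J^*}{T}\le\frac{C}{(\eta N)^{2p}} .
\]
\end{theorem}

\begin{proof}
Put $S=\eta N$. We may assume $S\ge1$, since $A$ is bounded and \eqref{eq:JLip} holds. Let $\Av$ denote the average over $k=0,\dots,N-1$.

\emph{Step 1: the residual is small on every time window.} Fix $t_0\in[0,T]$. Take $\kappa=\min(\mu,1)S^{-1/2}$ and $\omega(t)=e^{-\kappa|t-t_0|}$. Any two controls and their states are at a bounded distance, by \eqref{eq:JLip}. So the oscillation of $J_\omega$ on $\cA$ is at most $C/\kappa$. Summing Lemma \ref{le:descent} over $k$ gives
\[
\Av\cD_\omega(\alpha^k)\le C\Big(\frac1{\kappa S}+\kappa\Big)\le CS^{-1/2}.
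\]
As $t_0$ is arbitrary, every interval $I\subset[0,T]$ of length at most $1$ satisfies
\begin{equation}\label{eq:rloc}
\Av\int_I\E|r^k_s|^2ds\le CS^{-1/2}.
\end{equation}

\emph{Step 2: the adjoint process.} By Theorem \ref{th:adjloc} and \eqref{eq:rloc}, there is $C_0\ge2\gamma$ such that $\Av\E|\Delta_t^k|^2\le Ce^{-2\gamma\theta}+Ce^{C_0\theta}S^{-1/2}$ for all $\theta\geq0$. Take $\theta=(\log S)/(4C_0)$ and $p=\gamma/(8C_0)\le\frac1{16}$. Then
\begin{equation}\label{eq:Dloc}
\Av\E|\Delta^k_t|^2\le CS^{-4p}\qquad\text{for all }t\le T .
\end{equation}

\emph{Step 3: the state process.} Let $\Psi_{s,t}$ be the stochastic flow of the optimal closed loop. Its drift is Lipschitz, and its $i$th component is $\partial_{y_i}\cH(t,x_i,\partial_{x_i}V(t,x))$. By Lemma \ref{le:sub}, this is nondecreasing in $x_j$ for $j\ne i$. The noise is additive, so the comparison theorem for cooperative ordinary differential equations shows that $\Psi_{s,t}$ preserves the order. For $x\le x'$ we deduce
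\[
\E|\Psi_{s,t}(x')-\Psi_{s,t}(x)|\le\sum_i\big(\E\,\Psi_{s,t}(x')_i-\E\,\Psi_{s,t}(x)_i\big)\le Ce^{-\gamma(t-s)}|x-x'| .
\]
Indeed, the middle term involves only the two laws, so Lemma \ref{le:coupling} applies to it. Passing through $x\wedge x'$ extends the outer inequality to all $x,x'$.

Let $\alpha\in\cA$, and let $0=s_0<\dots<s_l=t$ have mesh at most $1$. Then
\[
X_t-X_t^*=\sum_{i<l}\Big(\Psi_{s_{i+1},t}(X_{s_{i+1}})-\Psi_{s_{i+1},t}\big(\Psi_{s_i,s_{i+1}}(X_{s_i})\big)\Big).
\]
Since $|\alpha-h(X,v)|\le|r|+C|\Delta|$, Gronwall's lemma gives $|X_{s_{i+1}}-\Psi_{s_i,s_{i+1}}(X_{s_i})|\le C\int_{s_i}^{s_{i+1}}(|r_s|+|\Delta_s|)ds$. The map $\Psi_{s_{i+1},t}$ is independent of $\mathcal F_{s_{i+1}}$. Hence
\[
\E|X_t-X^*_t|\le C\int_0^te^{-\gamma(t-s)}\E(|r_s|+|\Delta_s|)\,ds .
\]
By \eqref{eq:rloc} and \eqref{eq:Dloc}, $\Av\E|X^k_t-X_t^*|\le CS^{-2p}$ for all $t$.

\emph{Step 4: the control.} Since $h$ and $v$ are Lipschitz,
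\[
|\alpha_t^{k+1}-\alpha^*_t|\le(1-\eta)|\alpha^k_t-\alpha_t^*|+C\eta\big(|X_t^k-X_t^*|+|\Delta_t^k|\big).
\]
Summing over $k$ gives $\Av\E|\alpha^k_t-\alpha^*_t|\le C/S+CS^{-2p}\le CS^{-2p}$ for all $t$. As $A$ is bounded, the same bound holds for $\Av\E|\alpha_t^k-\alpha^*_t|^2$. This proves the first estimate. The second follows from \eqref{eq:JLip}, because $J(\alpha^N)\le\Av J(\alpha^k)$.
\end{proof}

\subsection{The rate cannot be geometric}
For large $\mu$, the rate in \cite{TM} is geometric. This does not extend to all $\mu>0$, even on the line.

\begin{theorem}\label{th:poly}
There is a scalar problem satisfying Assumption \ref{as:main} with the following property. If $\eta\le\eta_0$ and $\eta N$ is large enough, then for some horizon and some initial guess, every convex combination $\beta$ of $\alpha^0,\dots,\alpha^N$ satisfies $\|\beta-\alpha^*\|_{\cA}\ge(\eta N)^{-6}$.
\end{theorem}

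\begin{proof}
Let $g$ be smooth with compact support, with $|g|\le9$ and $g(x)=4x$ on $[-2,2]$. Take $b=-x+a$, $\sigma=1$, $x_0=0$, $A=[-10,10]$, $\varphi=\frac12(a-g(x))^2$ and $\psi=0$. Then $J^*=0$ and the optimal feedback is $g$. Let $T=2\log(\eta N)$, and let $\alpha^0$ be generated by the feedback $g+e^{-3T}$. Then $J(\alpha^0)=\frac12Te^{-6T}$.

Let $E$ be the event that $|X_t^*|<1$ for all $t\le T$. The function $f(x)=e^{-3x^2}\cos(\pi x/2)$ vanishes at $\pm1$. On $[-1,1]$ it satisfies $\frac12f''+3xf'\ge-(3+\pi^2/8)f\ge-5f$. So $e^{5t}f(X_t^*)$, stopped at $\pm1$, is a submartingale, and $\mathbb P(E)\ge e^{-5T}$. On $E$ we have $X^0_t-X^*_t=e^{-3T}(e^{3t}-1)/3$, and hence $\alpha_t^0-\alpha^*_t\ge e^{-3(T-t)}$. In the norm of $L^2(dt\otimes\mathbb P)$, this gives $\|\alpha^0-\alpha^*\|^2\ge e^{-5T}/7$ for $T\ge1$.

On the other hand, Lemma \ref{le:descent} and \eqref{eq:gap} give, for $k\le N$,
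\[
\|\alpha^k-\alpha^0\|^2\le k\eta^2\sum_{i<k}\|r^i\|^2\le4\eta NJ(\alpha^0)=2Te^{-11T/2}.
\]
For large $T$ it follows that $\|\beta-\alpha^*\|^2\ge e^{-5T}/8$. Therefore $\|\beta-\alpha^*\|_{\cA}^2\ge e^{-5T}/(8T)\ge e^{-6T}=(\eta N)^{-12}$.
\end{proof}

\section{Exponential slowness of relaxed MSA in the plane}

\subsection{The example}
Put $K=10^4$ and $\varepsilon=K^{-2}$. Fix $P\ge2$, $\nu\ge1$ and $\tau\in(0,\frac12]$ such that
\[
q:=e^{-2P}\le\varepsilon,\qquad e^{-\nu^2/8}\le\varepsilon,\qquad2\nu\sqrt\tau\le\varepsilon .
\]
Let $t_j=jP$. We call $I_j=(t_j,t_j+\tau)$ the $j$th \emph{pulse}. Let $\chi$ be a smooth $P$-periodic function, positive on the pulses and zero elsewhere, with $\int_{I_j}\chi^2dt=1$ and $\chi\le\frac32\tau^{-1/2}$. Let $e_j=(1,0)$ for even $j$ and $e_j=(0,1)$ for odd $j$. For $t\in[t_j,t_{j+1})$, $x\in\R^2$ and $a\in\R$, define
\begin{equation}\label{eq:example}
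\begin{gathered}
b(t,x,a)=-x+\frac K\nu e^{t_{j+1}-t}\chi(t)\,a\,e_{j+1},\qquad
\varphi(t,x,a)=\tfrac12\big(a-g(t,x)\big)^2,\\
g(t,x)=\chi(t)\sin\big(\nu e^{t-t_j}\langle e_j,x\rangle\big).
\end{gathered}
\end{equation}
Let $\sigma$ be the identity, $\psi=0$, $x_0=0$ and $A=[-3\tau^{-1/2},3\tau^{-1/2}]$. These data are smooth and $2P$-periodic in time, and they do not depend on $T$. They satisfy Assumption \ref{as:main} with $\mu=\lambda=1$. We have $J^*=0$, and the optimal feedback is $g$.

\begin{theorem}\label{th:slow}
There are $\delta\in(0,\frac12]$, $c>0$ and $\ell_0$ with the following property. Consider \eqref{eq:example} with the horizon $T=3\ell P$, where $\ell\ge\ell_0$ is an integer, and let $0<\eta\le1/(3K^2)$. Let $w^0$ be any adapted process with values in $[\delta,2\delta]$ on $I_0,\dots,I_\ell$ and equal to zero on the later pulses. Start relaxed MSA from the control defined by
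\[
\alpha^0_t=g(t,X^0_t)+\chi(t)w^0_t .
\]
If $\beta$ is an iterate $\alpha^k$ with $\eta k\le2^{\ell/6}$, or a convex combination of such iterates, then
\[
J(\beta)-J^*\ge cT\qquad\text{and}\qquad\|\beta-\alpha^*\|_{\cA}\ge c .
\]
\end{theorem}

Here is the idea. On each pulse the optimal feedback reads one coordinate and writes the other with a large gain. An open-loop control on pulse $j+1$ is a function of the noise, fitted to the phase that it expects to read. Correcting the control on pulse $j$ shifts this phase and spoils the fit. So each pulse is pinned by the next one. Only the last pulse is free, and we show that its influence on the middle of the horizon stays exponentially small for an exponentially long time.

\subsection{The iteration on the pulses}
The iterates vanish outside the pulses. Let $m(dt)=\chi(t)^2dt$, which is a probability measure on each pulse. Put $\cG_0=\mathcal F_0$, $\cG_j=\mathcal F_{t_{j-1}+\tau}$ for $j\geq1$, and $\E^j=\E[\,\cdot\,|\cG_j]$. For a control $\alpha$ that vanishes outside the pulses, and for $t\in I_j$, set
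\[
\Theta_t=\nu e^{t-t_j}\langle e_j,X_t\rangle,\qquad
w_t=\frac{\alpha_t}{\chi(t)}-\sin\Theta_t,\qquad
u_t=\frac{\alpha_t-\alpha_t^0}{\chi(t)},\qquad U_j=\int_{I_j}u\,dm .
\]
Then $J(\alpha)=\frac12\E\int_0^T w^2dm$. By the choice of $A$, $\int_{I_j}|w|\,dm\le4$. Solving the linear state equation gives, for $t\in I_j$,
\[
\Theta_t=K\sum_{i\ge0}q^i\int_{I_{j-1-2i}}\chi\alpha\,ds+\nu\int_0^te^{s-t_j}\langle e_j,dW_s\rangle ,
\]
where pulses with a negative index are omitted. This formula has two consequences.

First, the phase shift $\xi_j:=\Theta_t-\Theta^0_t$ does not depend on $t\in I_j$ and is $\cG_j$-measurable. With $\xi_{-1}=\xi_0=0$,
\begin{equation}\label{eq:rec}
\xi_{j+1}=q\xi_{j-1}+KU_j,\qquad w=w^0+u-(\sin\Theta-\sin\Theta^0).
\end{equation}
Second, let $j\ge1$ and $t\in I_j$. Given $\cG_j$, the variable $\Theta_t$ is Gaussian with variance at least $\nu^2/4$. Let $\Theta_{t_j}$ be its value at the left end of $I_j$. The increment $\Theta_t-\Theta_{t_j}$ is centered Gaussian, independent of $\cG_j$, with variance at most $2\nu^2\tau$. Hence
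\begin{equation}\label{eq:phase}
|\E^je^{\mathrm i\Theta_t}|\le\varepsilon,\qquad|\E^je^{2\mathrm i\Theta_t}|\le\varepsilon,\qquad
\big(\E^j|\Theta_t-\Theta_{t_j}|^4\big)^{1/4}\le\varepsilon .
\end{equation}

Define $y_j=0$ for $j\ge3\ell$ and, for $0\le j<3\ell$,
\begin{equation}\label{eq:y}
z_j=\E^j\int_{I_j}w\cos\Theta\,dm,\qquad y_j=z_j+q\,\E^jy_{j+2}.
\end{equation}
By \eqref{eq:Yrep}, $\langle Y_t,\partial_ab\rangle=-K\chi(t)\E_ty_{j+1}$ on $I_j$. So $\MSA(\alpha)_t/\chi(t)$ is the projection of $\sin\Theta_t+K\E_ty_{j+1}$ on the interval $A/\chi(t)$, which contains $[-2,2]$. Put
\[
\Gamma_t=w_t-K\E_ty_{j+1}\qquad(t\in I_j).
\]
A superscript $k$ refers to $\alpha^k$. The iteration reads
\begin{equation}\label{eq:iter}
u_t^{k+1}=u^k_t-\eta\Gamma^k_t+\eta\pi_t^k,\qquad
|\pi^k_t|\le\big(|K\E_ty^k_{j+1}|-1\big)^+\le|K\E_ty^k_{j+1}|^{3/2},
\end{equation}
where $\pi^k$ is the correction due to the projection. The point being projected is $\alpha^k/\chi-\Gamma^k$, and $\alpha^k/\chi$ lies in the interval. So the increment $\Xi^k:=u^{k+1}-u^k$ also satisfies
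\begin{equation}\label{eq:proj}
\Gamma^k\,\Xi^k\le-(\Xi^k)^2/\eta,\qquad|\Xi^k|\le\eta|\Gamma^k| .
\end{equation}

\subsection{The response of one pulse}
We need almost sure bounds on the first two thirds of the horizon. On the last third, mean bounds will do. One family of norms covers both. Let $\cG=\cG_{2\ell}$, and for $s\geq1$ put
\[
[Z]_s=\big\|\E[\,|Z|^s\,|\,\cG]^{1/s}\big\|_{L^\infty},\qquad[Z]=[Z]_{4/3}.
\]
These norms increase with $s$. They equal $\|Z\|_{L^\infty}$ when $Z$ is $\cG$-measurable. For each $t$, one of $\mathcal F_t$ and $\cG$ contains the other. Therefore
\begin{equation}\label{eq:norms}
[\E_tZ]_s\le\big[(\E_t|Z|^s)^{1/s}\big]_s\le[Z]_s,\qquad\text{and also}\qquad\big[\,|Z|^{3/2}\big]=[Z]_2^{3/2}.
\end{equation}

\begin{lemma}\label{le:pulse}
Let $\Lambda>0$ and $\eta(1+\Lambda)\le1$. Let $u^k,f^k$ be adapted processes on a pulse $I$, and let $U^k=\int_Iu^kdm$. Suppose that $u^0=0$ and that, for $k\le N$ and $t\in I$,
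\[
u^{k+1}_t=(1-\eta)u_t^k-\eta\Lambda\,\E_tU^k+\eta f^k_t,\qquad[f_t^k]\le F .
\]
Then $[U^{N+1}]\le2F\,\Lambda^{-1}\log(1+\Lambda)$.
\end{lemma}

\begin{proof}
After a deterministic change of time, $I=(0,1)$ and $m$ is Lebesgue measure. Let $\cM Z=\int_0^1\E_tZ\,dt$ and $Q_i(s)=(1-\eta-\eta\Lambda s)^i$. Integrating the recursion over $I$ gives
\[
U^{N+1}=\eta\sum_{k=0}^{N}Q_{N-k}(\cM)\int_0^1f_t^k\,dt .
\]
Since $\E_s\E_t=\E_{s\wedge t}$, we have $\cM^iZ=\int_0^1i(1-t)^{i-1}\E_tZ\,dt$ for $i\ge1$. So every polynomial $Q$ satisfies
\[
Q(\cM)Z=Q(0)Z+\int_0^1Q'(1-t)\,\E_tZ\,dt .
\]
If $Z=\int_0^1f_t\,dt$ with $f$ adapted, then $\E_tZ=\int_0^tf_s\,ds+\E_t\int_t^1f_s\,ds$. By Fubini's theorem,
\[
Q(\cM)Z=\int_0^1Q(1-t)f_t\,dt+\int_0^1Q'(1-t)\,\E_t\Big[\int_t^1f_s\,ds\Big]dt .
\]
If $[f_t]\le F$, this yields $[Q(\cM)Z]\le F\int_0^1(|Q(s)|+s|Q'(s)|)\,ds$. Each $Q_i$ is nonnegative and nonincreasing on $[0,1]$, so $\int_0^1s|Q_i'|\,ds\le\int_0^1Q_i\,ds$. Finally $\eta\sum_iQ_i(s)\le1/(1+\Lambda s)$, and integration in $s$ gives the result.
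\end{proof}

\subsection{Proof of Theorem \ref{th:slow}}
Put $S=2^{\ell/6}$ and
\[
\rho=K\delta/4,\qquad\rho_j=\rho\,2^{-(\ell-|j-2\ell|)^+}\quad(j\in\mathbb Z),\qquad\rho_*=\rho_{2\ell}=2^{-\ell}\rho .
\]
Consecutive weights differ by a factor of at most $2$. We have $\rho_*\le\rho_j\le\rho$, and $|w^0|\le8\rho_j/K$ on $I_j$. For a process $f$, let
\[
\tail f=\Big(\E\Big[\sum_{j=2\ell}^{3\ell-1}\int_{I_j}f^2dm\,\Big|\,\cG\Big]\Big)^{1/2}.
\]
We claim that, for $\delta$ small and $\ell$ large, every $k$ with $\eta k\le S$ satisfies
\begin{gather}
[U^k_j]\le\rho_j/K,\qquad[u_t^k]\le K\rho_j\qquad(0\le j<3\ell,\ t\in I_j),\label{eq:H1}\\
\tail{w^k}\le K^3\eta k\,\rho_*,\qquad\tail{u^k}\le K^5(\eta k)^2\rho_*\qquad\text{a.s.}\label{eq:H2}
\end{gather}
This is clear for $k=0$. Assume it for all $k\le N$, where $\eta(N+1)\le S$. In Steps 1 and 2 we fix $k\le N$ and omit it. In this proof $C$ is a numerical constant; it does not depend on $\delta$, $\ell$, $\eta$ or $N$.

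\emph{Step 1: the nonlinear terms are small.} By \eqref{eq:rec} and \eqref{eq:H1},
\begin{equation}\label{eq:sizes}
[\xi_j]\le\sum_{i\ge0}q^i\rho_{j-1-2i}\le4\rho_j,\qquad[w_t]\le2K\rho_j\quad(t\in I_j).
\end{equation}
Put $R_j=|\xi_j|+(\E^j\int_{I_j}w^2dm)^{1/2}$. For $j<2\ell$, the variables in \eqref{eq:sizes} are $\cG$-measurable, so $[R_j]_2\le3K\rho_j$.

For $j\ge2\ell$, write $\xi_j=K\sum_iq^iU_{j-1-2i}$. The terms whose index is below $2\ell$ add up to at most $8\rho_*$ almost surely, by \eqref{eq:H1}. The other terms, and $w$, are controlled by \eqref{eq:H2}. Thus
\begin{equation}\label{eq:Rtail}
[R_j]_2\le CS^2\rho_*\qquad(2\ell\le j<3\ell).
\end{equation}
Since $S^3\rho_*^{1/2}=\rho^{1/2}$, in both cases $[R_j]_2^{3/2}\le C\rho^{1/2}\rho_j$. By \eqref{eq:y}, $|y_j|\le\sum_iq^i\E^jR_{j+2i}$, where the sum stops at the last pulse. So $[y_j]_2^{3/2}$ obeys the same bound, with a larger $C$. We now fix $\delta$ so small that
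\begin{equation}\label{eq:NL}
[R_j]_2^{3/2}\le\varepsilon\rho_j,\qquad[y_j]_2^{3/2}\le\varepsilon\rho_j .
\end{equation}

\emph{Step 2: each pulse is pinned by the next one.} Let $1\le j<3\ell$. On $I_j$ we have
\[
|\cos\Theta-\cos\Theta^0|\le2|\xi_j|^{1/2},\qquad|\sin\Theta-\sin\Theta^0-\xi_j\cos\Theta^0|\le|\xi_j|^{3/2}.
\]
With \eqref{eq:rec}, this gives
\[
\Big|z_j-\E^j\int_{I_j}\big(w^0+u-\xi_j\cos\Theta^0\big)\cos\Theta^0\,dm\Big|\le3R_j^{3/2}.
\]
The term with $w^0$ is at most $8\rho_j/K$. By \eqref{eq:phase}, $|\E^j\cos^2\Theta_t^0-\frac12|\le\varepsilon/2$. For the term with $u$, write
\[
\int_{I_j}u\cos\Theta^0dm=U_j\cos\Theta^0_{t_j}+\int_{I_j}u_t\,(\cos\Theta^0_t-\cos\Theta^0_{t_j})\,m(dt).
\]
Apply the conditional H\"older inequality, with exponents $\frac43$ and $4$, to the last integrand. By \eqref{eq:phase} and \eqref{eq:norms},
\[
\Big[\E^j\int_{I_j}u\cos\Theta^0dm\Big]\le[U_j]+\varepsilon\sup_{t\in I_j}[u_t]\le2\rho_j/K .
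\]
Together with \eqref{eq:sizes} and \eqref{eq:NL}, these bounds give
\begin{equation}\label{eq:z}
[z_j+\tfrac12\xi_j]\le12\rho_j/K,\qquad\text{and hence}\qquad[z_j]\le3\rho_j,\qquad[y_j]\le6\rho_j .
\end{equation}
Now let $0\le j\le3\ell-2$. By \eqref{eq:rec} and \eqref{eq:y},
\[
y_{j+1}+\tfrac K2U_j=\big(z_{j+1}+\tfrac12\xi_{j+1}\big)-\tfrac q2\xi_{j-1}+q\,\E^{j+1}y_{j+3}.
\]
Therefore
\begin{equation}\label{eq:pin}
[y_{j+1}+\tfrac K2U_j]\le24\rho_j/K+52q\rho_j\le25\rho_j/K .
\end{equation}

\emph{Step 3: proof of \eqref{eq:H1} for $N+1$.} Let $j\le3\ell-2$. On $I_j$, the iteration \eqref{eq:iter} has the form of Lemma \ref{le:pulse}, with $\Lambda=K^2/2$ and
\[
f_t^k=-w^0_t+(\sin\Theta^k_t-\sin\Theta^0_t)+K\,\E_t\big(y^k_{j+1}+\tfrac K2U^k_j\big)+\pi_t^k .
\]
By \eqref{eq:iter}, \eqref{eq:norms} and \eqref{eq:NL}, $[\pi^k_t]\le K^{3/2}\varepsilon\rho_{j+1}\le\rho_j$. With \eqref{eq:sizes} and \eqref{eq:pin} we get $[f_t^k]\le31\rho_j$ for $k\le N$. Since $K=10^4$, the lemma yields
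\[
[U_j^{N+1}]\le\frac{124\log(1+K^2/2)}{K^2}\,\rho_j\le\frac{\rho_j}K .
\]
The recursion itself gives $[u^{N+1}_t]\le(1-\eta)K\rho_j+\eta(K/2+31)\rho_j\le K\rho_j$.

On the last pulse, $j=3\ell-1$, we have $u^{k+1}=(1-\eta)u^k+\eta(\sin\Theta^k-\sin\Theta^0)$. By \eqref{eq:Rtail}, $[u_t^{N+1}]\le CS^2\rho_*=C2^{-2\ell/3}\rho$. Here $\rho_j=\rho/2$, so this is at most $\rho_j/K$ once $\ell\ge\ell_0$. Both bounds in \eqref{eq:H1} follow.

\emph{Step 4: proof of \eqref{eq:H2} for $N+1$.} We omit the superscript $N$. By \eqref{eq:y} and Jensen's inequality,
\[
\sum_{j\ge2\ell}\E[y_j^2\,|\,\cG]\le(1-q)^{-2}\sum_{j=2\ell}^{3\ell-1}\E[z_j^2\,|\,\cG]\le(1-q)^{-2}\tail w^2 .
\]
So $\tail\Gamma\le3K\tail w$. Then \eqref{eq:proj} gives $\tail\Xi\le3K^4\eta^2N\rho_*$, which proves the bound on $\tail{u^{N+1}}$.

To bound $w^{N+1}$, we perform the update in two stages. First add $\Xi$ on the pulses $j\ge2\ell$ only. Let $\hat w$ be the resulting process $w$, and let $\zeta_j$ be the resulting change of phase on $I_j$. Then $\zeta_j=0$ for $j\le2\ell$, and $\zeta_{j+1}=q\zeta_{j-1}+K\int_{I_j}\Xi\,dm$ for $j\ge2\ell$. Hence $\tail\zeta\le K'\tail\Xi$, with $K'=K/(1-q)$. On $I_j$, Taylor's formula gives
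\[
\tfrac12\hat w^2-\tfrac12w^2\le w\,(\Xi-\zeta_j\cos\Theta)+\tfrac12|w|\zeta_j^2+\tfrac12(|\Xi|+|\zeta_j|)^2 .
\]
Integrate against $m$, sum over $j\ge2\ell$, and condition on $\cG$. By \eqref{eq:y}, the first term contributes $\E[\sum_{j\ge2\ell}\int_{I_j}\Gamma\,\Xi\,dm\,|\,\cG]$. By \eqref{eq:proj}, this is at most $-\tail\Xi^2/\eta$. Using $\int_{I_j}|w|\,dm\le4$, we get
\[
\tfrac12\tail{\hat w}^2-\tfrac12\tail w^2\le\Big(-\frac1\eta+2K'^2+\tfrac12(1+K')^2\Big)\tail\Xi^2\le\Big(3K^2-\frac1\eta\Big)\tail\Xi^2\le0 .
\]

Next add $\Xi$ on the pulses $i<2\ell$. There $\Gamma_t$ is $\cG$-measurable, so \eqref{eq:proj}, \eqref{eq:sizes} and \eqref{eq:z} give $|\Xi|\le14K\eta\rho_i$ almost surely. This second stage affects the pulses $j\ge2\ell$ only through their phases. By \eqref{eq:rec}, the absolute values of these changes of phase add up to at most
\[
K'\sum_{s\ge1}q^{\lfloor s/2\rfloor}\,14K\eta\,\rho_{2\ell-s}\le14KK'\eta\rho_*\sum_{s\ge1}q^{\lfloor s/2\rfloor}2^s\le K^3\eta\rho_* .
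\]
Therefore $\tail{w^{N+1}}\le\tail{\hat w}+K^3\eta\rho_*\le K^3\eta(N+1)\rho_*$. The induction is complete.

\emph{Step 5: the cost.} The bounds \eqref{eq:H1} are preserved by convex combinations. So they hold for $\beta$, and so does \eqref{eq:sizes}. For $1\le j\le\ell$ they say that $|U_j|\le\delta/4$ and $|\xi_j|\le K\delta$ almost surely. By \eqref{eq:phase}, for $t\in I_j$,
\[
|\E^j(\sin\Theta_t-\sin\Theta^0_t)|\le|e^{\mathrm i\xi_j}-1|\,|\E^je^{\mathrm i\Theta_t^0}|\le\varepsilon K\delta\le\delta/4 .
\]
Since $w^0\ge\delta$ on $I_j$, \eqref{eq:rec} gives $\E\int_{I_j}w\,dm\ge\delta/2$. By Jensen's inequality,
\[
J(\beta)\ge\frac{\ell\delta^2}8=\frac{\delta^2}{24P}\,T .
\]
The lower bound on $\|\beta-\alpha^*\|_{\cA}$ follows from \eqref{eq:JLip}. \qed

\subsection{The worst-case number of iterations}
Theorems \ref{th:upper} and \ref{th:slow} together give the following.

\begin{corollary}
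For the problem \eqref{eq:example}, fix $\eta\le\min(\eta_0,1/(3K^2))$ and a tolerance $\vartheta\in(0,c)$. Let $N(T)$ be the least number of iterations after which $J(\alpha^N)-J^*\le\vartheta T$ for every initial guess. Then, as $T\to\infty$ along the multiples of $3P$,
\[
0<\liminf\frac{\log N(T)}T\le\limsup\frac{\log N(T)}T<\infty .
\]
\end{corollary}

For a scalar or submodular problem with $\eta\le\eta_0$, the same quantity is bounded in $T$, by Theorem \ref{th:free}.

\begin{remark}
The restriction on $\eta$ in Theorem \ref{th:slow} is of the natural order. In $L^2(m\otimes\mathbb P)$, the linearization of the iteration at $\alpha^*$ is $\mathrm{Id}-\eta\mathcal L^*\mathcal L$, where $\mathcal Lu=u-\xi\cos\Theta^*$ and $\xi$ is given by \eqref{eq:rec}. Taking $u=\mathbf 1_{I_0}$ and using \eqref{eq:phase} shows that $\|\mathcal L\|^2\ge K^2/2$. So the optimal control is linearly unstable for $\eta>4/K^2$.
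\end{remark}

\begin{remark}
Rescaling time and space turns \eqref{eq:example} into an example with any prescribed rate $\mu>0$ and any prescribed noise intensity. Adding uncontrolled coordinates gives examples in every dimension $n\ge2$. There is no conflict with \cite{TM}, because the threshold on $\mu$ there depends on the other constants of the problem.
\end{remark}

\begin{thebibliography}{99}
\bibitem{CL} F.~L. Chernousko and A.~A. Lyubushin, ``Method of successive approximations for solution of optimal control problems,'' \emph{Optimal Control Appl. Methods}, vol.~3, 1982.
\bibitem{LCTE} Q.~Li, L.~Chen, C.~Tai, and W.~E, ``Maximum principle based algorithms for deep learning,'' \emph{J. Mach. Learn. Res.}, vol.~18, 2018.
\bibitem{SB} K.~D. Smith and F.~Bullo, ``Contractivity of the method of successive approximations for optimal control,'' arXiv:2209.10046, 2022.
\bibitem{TM} S.~Taoufik and B.~Missaoui, ``Method of successive approximations for stochastic optimal control: Contractivity and convergence,'' arXiv:2405.07048, 2024.
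\bibitem{KSS} B.~Kerimkulov, D.~\v{S}i\v{s}ka, and {\L}.~Szpruch, ``A modified MSA for stochastic control problems,'' arXiv:2007.05209, 2020.
\bibitem{SS} D.~Sethi and D.~\v{S}i\v{s}ka, ``The modified MSA, a gradient flow and convergence,'' arXiv:2212.05784, 2022.
\bibitem{JX} S.~Ji and R.~Xu, ``Global convergence of successive approximations for non-convex stochastic optimal control problems,'' arXiv:2207.01876, 2022.
\bibitem{JL} S.~Ji and X.~Liu, ``Soft-update MSA for nonconvex stochastic optimal control: Theory and algorithms,'' arXiv:2610.30585, 2026.
\bibitem{PSWMT} D.~Pfrommer, M.~Simchowitz, T.~Westenbroek, N.~Matni, and S.~Tu, ``The power of learned locally linear models for nonlinear policy optimization,'' arXiv:2305.09619, 2023.
\bibitem{Du} S.~S. Du, C.~Jin, J.~D. Lee, M.~I. Jordan, B.~P\'oczos, and A.~Singh, ``Gradient descent can take exponential time to escape saddle points,'' in \emph{Adv. Neural Inf. Process. Syst.}, vol.~30, 2017.
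\bibitem{MPY} J.~Ma, P.~Protter, and J.~Yong, ``Solving forward-backward stochastic differential equations explicitly---a four step scheme,'' \emph{Probab. Theory Related Fields}, vol.~98, 1994.
\bibitem{Delarue} F.~Delarue, ``On the existence and uniqueness of solutions to FBSDEs in a non-degenerate case,'' \emph{Stochastic Process. Appl.}, vol.~99, 2002.
\bibitem{LR} T.~Lindvall and L.~C.~G. Rogers, ``Coupling of multidimensional diffusions by reflection,'' \emph{Ann. Probab.}, vol.~14, 1986.
\bibitem{Eberle} A.~Eberle, ``Reflection couplings and contraction rates for diffusions,'' \emph{Probab. Theory Related Fields}, vol.~166, 2016.
\bibitem{Conforti} G.~Conforti, ``Coupling by reflection for controlled diffusion processes: Turnpike property and large time behavior of Hamilton Jacobi Bellman equations,'' arXiv:2206.04009, 2022.
\bibitem{DFFN} J.~Dianetti, G.~Ferrari, M.~Fischer, and M.~Nendel, ``Submodular mean field games: Existence and approximation of solutions,'' \emph{Ann. Appl. Probab.}, vol.~31, 2021.
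\bibitem{GS} Th.~Gallay and S.~Slijep\v{c}evi\'c, ``Energy flow in formally gradient partial differential equations on unbounded domains,'' \emph{J. Dynam. Differential Equations}, vol.~13, 2001.
\bibitem{Pierrehumbert} R.~T. Pierrehumbert, ``Tracer microstructure in the large-eddy dominated regime,'' \emph{Chaos Solitons Fractals}, vol.~4, 1994.
\bibitem{AA} S.~Aubry and G.~Abramovici, ``Chaotic trajectories in the standard map. The concept of anti-integrability,'' \emph{Physica D}, vol.~43, 1990.
\bibitem{FR} W.~H. Fleming and R.~W. Rishel, \emph{Deterministic and Stochastic Optimal Control}. Springer, 1975.
\bibitem{LSU} O.~A. Ladyzhenskaya, V.~A. Solonnikov, and N.~N. Ural'tseva, \emph{Linear and Quasi-linear Equations of Parabolic Type}. American Mathematical Society, 1968.
\bibitem{Krylov} N.~V. Krylov, \emph{Controlled Diffusion Processes}. Springer, 1980.
\end{thebibliography}

\end{document}
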